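# Variance Limits of Two-Stage Importance Sampling for Gaussian Integrals With an Unknown Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage importance sampling uses a pilot sample to optimize the mixture proportions of $p$ preselected proposals, which also serve as control variates. We study how small its asymptotic variance can be made by the choice of proposals. The integrand depends on a $d$-dimensional standard normal vector through one direction, the proposals are arbitrary but chosen without knowing that direction, and $d\to\infty$. For fixed $k$ and $\binom{d+k}{k}\le p=o(d^{k+1}/\log^{k+2}d)$, the minimax variance converges to the squared error of polynomial approximation of degree $k$, and equal proportions attain this limit. For the probability of exceeding a fixed level $b\ge0$, we also treat $p$ that is superpolynomial but subexponential in $d$. Optimizing the proportions leaves the minimax variance asymptotically unchanged when $\log p=o(\sqrt d)$. It divides that variance by $e^{b^2/2}$ when $\liminf \log p/\sqrt d\ge b$. Between these regimes we give upper and lower bounds that do not match. The results also hold for ratio estimators.

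KEY WORDS: Control variates; Hermite polynomials; Lower bound; Mixture proportions; Tail probability.

## 1. INTRODUCTION

The efficiency of importance sampling (IS) depends on a proposal that reflects the shape of the integrand. When that shape is uncertain, it is common to prepare several proposals and sample from their mixture (Hesterberg 1995). Owen and Zhou (2000) used the component densities as control variates, and Tan (2004) obtained the same asymptotic variance by a likelihood method.

Li, Tan, and Chen (2013) showed that a pilot sample suffices to attain the smallest such variance over the mixture proportions. They also suggested that the pilot stage eases the choice of proposals, since one can list many candidates and let the optimization weigh them. Related joint optimizations of sampling densities and control variates were developed by He and Owen (2014) and Henderson and Pasupathy (2026). These results concern how to reach the optimum for given ingredients. They do not say how good that optimum can be.

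In this article, we ask how far a longer list of proposals can substitute for knowledge of the integrand. Our test problem is $E f(w^TX)$, where $X\sim N(0,I_d)$ and the unit vector $w$ is unknown when the list is drawn up. With $f=1_{(b,\infty)}$, this is the loss probability of a linear Gaussian portfolio, which underlies its Value at Risk (VaR). Both the proportions and the control variate coefficients may depend on $w$.

We find three regimes as $d\to\infty$.

1. With polynomially many proposals, the minimax variance decreases in steps located near $p=d,d^2,d^3,\dots$. Between the steps, equal proportions on a suitable list match optimized proportions on any list.
2. For tail probabilities, optimized proportions still give no first-order minimax gain when $p$ is superpolynomial and $\log p=o(\sqrt d)$.
3. For tail probabilities, they gain the factor $e^{b^2/2}$ once $\log p$ reaches $b\sqrt d$, and no larger factor while $\log p=o(d)$.

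The lower bounds place no condition on the form, tails, or conditioning of the proposals.

Section 2 reviews the estimators and earlier lower bounds. Section 3 states the main results, and Section 4 extends them to ratio estimators. Section 5 evaluates the limits at common VaR levels, and Section 6 summarizes. All proofs are in Appendix A.

## 2. REVIEW OF RELATED TECHNIQUES

### 2.1 Mixture Sampling With Control Variates

Let $q_1,\dots,q_p$ be probability densities, and let $q_\alpha=\sum_i\alpha_iq_i$ for a probability vector $\alpha$. For an integral $\int F\,dx$, the regression and likelihood estimators have asymptotic variance

$$\sigma^2(\alpha)=\inf_{\beta\in\mathbb R^p}\int\frac{(F-\sum_i\beta_iq_i)^2}{q_\alpha}\,dx. \tag{1}$$

This is formula (10) of Li, Tan, and Chen (2013), with the centering absorbed into $\beta$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

### 2.2 Two-Stage Selection of Proportions

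Under their regularity conditions, the procedure of Li, Tan, and Chen attains the minimum of (1) subject to $\alpha_i\ge\delta$. Replacing $\alpha_i$ by $(1-p\delta)\alpha_i+\delta$ shows that this minimum lies between $\inf_\alpha\sigma^2(\alpha)$ and $(1-p\delta)^{-1}\inf_\alpha\sigma^2(\alpha)$. We therefore study the unrestricted infimum.

The gain over equal proportions can be as large as $p$. This happens when the proposals have disjoint supports and $F$ is proportional to the proposal on all but one of them.

### 2.3 Lower Bounds for a Fixed Sampling Density

For fixed $\alpha$, (1) is a squared distance to a $p$-dimensional subspace of a fixed Hilbert space. Such distances can be bounded below by dimension or spectral arguments (Barron 1993; Wu and Long 2022; Hsu 2025). The closest result to our Theorem 1 is that of Ghorbani et al. (2021), who found a staircase of polynomial approximation errors for random feature models. Diakonikolas et al. (2021) used dual functions orthogonal to low-degree polynomials to prove related lower bounds in learning theory.

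In the two-stage problem, the norm in (1) is chosen after the integrand. In view of Section 2.2, a direct appeal to a bound for a fixed norm loses a factor $p$. Our main task is to remove this loss.

## 3. VARIANCE LIMITS FOR PRESELECTED PROPOSALS

### 3.1 The Problem

Let $\gamma$ be the standard normal law on $\mathbb R^d$, with density $\phi_d$, and write $\phi=\phi_1$. Fix $f\in L^2(\phi)$. For a unit vector $w$, put $f_w(x)=f(w^Tx)$, and let $\sigma^2(\alpha;w)$ be (1) with $F=f_w\phi_d$. Define

$$V_1=\inf_{q_1,\dots,q_p}\ \inf_\alpha\ \sup_w\ \sigma^2(\alpha;w),\qquad V_2=\inf_{q_1,\dots,q_p}\ \sup_w\ \inf_\alpha\ \sigma^2(\alpha;w).$$

These are the minimax asymptotic variances of one-stage and two-stage sampling, and $V_2\le V_1$. The Monte Carlo sample size has already been sent to infinity in (1). All limits below are as $d\to\infty$ with $p=p_d$.

Expand $f=\sum_jc_jh_j$ in the orthonormal Hermite polynomials, and set

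$$D_k=\sum_{j>k}c_j^2 .$$

Thus $D_k$ is the squared $L^2(\phi)$ distance from $f$ to the polynomials of degree at most $k$. The variance of crude Monte Carlo is $D_0$.

### 3.2 Theoretical Properties

#### 3.2.1 Polynomially Many Proposals

**Theorem 1.** Fix $f\in L^2(\phi)$ and an integer $k\ge0$. If

$$\binom{d+k}{k}\le p=o\!\left(\frac{d^{k+1}}{\log^{k+2}d}\right),$$

then $V_1\to D_k$ and $V_2\to D_k$. The limit is attained by normal location proposals in equal proportions. Moreover, for any sequence of lists of $p$ proposals and uniformly distributed $w$,

$$\inf_\alpha\sigma^2(\alpha;w)\ge D_k-o_P(1).$$

For example, a suitable list of $d+1$ proposals in equal proportions is asymptotically as good as any list of $d^{1.99}$ proposals with ideal proportions.

*Remark 1.* A pilot stage can still help a poorly chosen list by discarding its bad members. Theorem 1 limits the variance that can be reached in this way.

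#### 3.2.2 Superpolynomially Many Proposals

For longer lists, we consider tail probabilities under the following conditions.

(C1) $f=1_{(b,\infty)}$ for a fixed $b\ge0$.

(C2) $\log p/\log d\to\infty$ and $\log p=o(d)$.

(C3) $\log p/\sqrt d\to\tau\in[0,\infty]$.

Let $k$ be the largest integer with $\binom{d+k}{k}\le p$. The usual bounds on binomial coefficients show that, under (C2),

$$k\to\infty,\qquad k=o(d),\qquad \log p\sim k\log(d/k). \tag{2}$$

Condition (C3) always holds along a subsequence.

**Theorem 2.** Under (C1)–(C3), $V_1\sim\phi(b)/(\pi\sqrt k)$, and

$$\frac{\phi(b)}{\phi((b-2\tau)_+)}\le\liminf\frac{V_2}{V_1}\le\limsup\frac{V_2}{V_1}\le\frac{\phi(b)}{\phi((b-\tau)_+)} . \tag{3}$$

In particular,

$$V_2\sim\frac{\phi(b)}{\pi\sqrt k}\quad\text{if }\tau=0,\qquad\qquad V_2\sim e^{-b^2/2}\,\frac{\phi(b)}{\pi\sqrt k}\quad\text{if }\tau\ge b .$$

For $b>0$, the pilot stage therefore gives a first-order minimax gain if and only if $\tau>0$. For $b=0$, it gives none throughout the range (C2). The gain comes from the following construction.

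**Proposition 1.** Fix $a>0$, and suppose that $\liminf\log N/\sqrt d>a$. There are $N$ normal densities on $\mathbb R^d$ whose mixtures satisfy

$$\sup_{|w|=1}\ \inf_\alpha\int|q_\alpha(x)-\phi_d(x-aw)|\,dx\to0 .$$

*Remark 2.* A list containing a mean shift close to $aw$ for every $w$ needs exponentially many members. In Proposition 1, no member is close to the desired proposal. The centers have length of order $d^{1/4}$ and are almost orthogonal to $w$. Mixing averages out their unwanted components. The proof adapts the soft covering argument of Wyner (1975), whose high-probability form was studied by Cuff (2016). Lists of $e^{O(\sqrt d)}$ random vectors also appear in the communication protocol of Raz (1999).

*Remark 3.* The lower bounds rest on the law of $W^TX/\sqrt d$ when $W$ and $X$ are independent and have bounded densities relative to $\gamma$. Klartag and Regev (2011) and Chakrabarti and Regev (2012) studied such inner products, the former by hypercontractivity. We need local bounds with sharp constants, which Lemma 1 supplies. Roughly, a subexponential list can shift the sampling distribution along a typical direction but cannot narrow it. The gain is thus capped at $\phi(0)/\phi(b)$.

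*Remark 4.* The two sides of (3) differ for $0<\tau<b$, and we have not determined the limit there. Our constructions serve to establish sharpness. Their control variates are nearly collinear, and we do not recommend them for computation.

## 4. EXTENSION TO RATIO ESTIMATORS

Suppose that $\phi_d$ is treated as known only up to a constant, and that $\mu=\int f_w\,d\gamma$ is estimated by the ratio estimators of Li, Tan, and Chen (2013, sec. 4). Their asymptotic variance is (1) with $F=(f_w-\mu)\phi_d$.

**Corollary 1.** Theorems 1 and 2 hold, under the same conditions, when $\sigma^2(\alpha;w)$ denotes this variance.

## 5. NUMERICAL ILLUSTRATION

Under (C1), $c_j=\phi(b)h_{j-1}(b)/\sqrt j$ for $j\ge1$. Table 1 evaluates the limits in Theorem 1 from this formula. It also shows the variance $e^{b^2}\Phi(-2b)-\Phi(-b)^2$ of the single proposal $N(bw,I_d)$, which requires knowing $w$. Here $\Phi$ is the standard normal distribution function.

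*Table 1. Limiting variance as a fraction of the crude Monte Carlo variance*

| Tail probability | $k=1$ | $k=2$ | $k=3$ | $k=4$ | One shift, $w$ known |
|---|---|---|---|---|---|
| 0.05 | 0.78 | 0.47 | 0.36 | 0.36 | 0.105 |
| 0.01 | 0.93 | 0.73 | 0.50 | 0.41 | 0.027 |

At the 1% level and in the limit, $d^{3.99}$ preselected proposals with ideal proportions and coefficients remove only half of the variance. One proposal aimed in the right direction removes 97% of it.

## 6. SUMMARY

For Gaussian integrals with one unknown direction, we found the limiting minimax variance of two-stage mixture sampling for polynomially many proposals, away from the steps near $p=d^k$. For tail probabilities, we found its order for all superpolynomial and subexponential $p$, and its constant outside the window $0<\tau<b$. In the regimes covered with $\log p=o(\sqrt d)$, control variates alone deliver the minimax improvement. The bounds do not apply when the pilot sample is used to build new proposals, and they give a reason to use it in that way in high dimension.

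## APPENDIX A. PROOF OF RESULTS

### A.1 Notation and Standard Facts

Let $S=\{x:\big||x|^2-d\big|\le d^{2/3}\}$, so that $\gamma(S)\to1$. We take $d$ large throughout. For $L\ge2$, let $\mathcal P(L)$ be the set of probability measures on $S$ with density at most $L$ relative to $\gamma$. It contains $\gamma(\cdot\mid S)$. Write $Y=Y(W,x)=W^Tx/\sqrt d$. For a kernel $H$, define the seminorm

$$\|H\|_L=\sup_{Q,Q'\in\mathcal P(L)}\Big(\iint|H(W,x)|^2\,dQ'(W)\,dQ(x)\Big)^{1/2}.$$

Let $\|H\|_{2\to r}$ be the norm of $v\mapsto\int H(\cdot,x)v(x)\,d\gamma(x)$ from $L^2(\gamma)$ to $L^r(\gamma)$. Restricting $H$ to $S\times S$ does not increase it. A norm without a subscript is a Gaussian $L^2$ norm.

We use the following published results.

**(F1) Mehler's formula** (see Janson 1997). Let $\Pi_j$ be the kernel of the projection in $L^2(\gamma)$ onto the Hermite polynomials of total degree $j$. For complex $|\omega|<1$,

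$$M_\omega(W,x):=\sum_j\omega^j\Pi_j(W,x)=(1-\omega^2)^{-d/2}\exp\frac{2\omega W^Tx-\omega^2(|W|^2+|x|^2)}{2(1-\omega^2)}.$$

Hence, on $S\times S$ and for $|\omega|\le1/2$,

$$M_\omega=\exp\Big\{\frac{\omega\sqrt d}{1-\omega^2}\,Y-\frac{d\omega^2}2+O\big(d|\omega|^4+d^{2/3}|\omega|^2\big)\Big\}. \tag{A.1}$$

**(F2) Hypercontractivity** (Nelson 1973). For real $\omega$ and $1<s\le r$ with $\omega^2\le(s-1)/(r-1)$, the operator $M_\omega$ is a contraction from $L^s(\gamma)$ to $L^r(\gamma)$. Factoring through this operator gives, for $r\ge2$,

$$\Big\|\sum_j\lambda_j\Pi_j\Big\|_{2\to r}\le\sup_j|\lambda_j|(r-1)^{j/2}. \tag{A.2}$$

**(F3) The sharp Hausdorff–Young inequality** (Beckner 1975). Let $\mathcal Fg(y)=\int e^{2\pi ix^Ty}g(x)\,dx$. For $0<u\le1/2$, the Lebesgue norms satisfy

$$\|\mathcal Fg\|_{1/u}\le\{u^u(1-u)^{u-1}\}^{d/2}\|g\|_{1/(1-u)}\le(eu)^{du/2}\|g\|_{1/(1-u)}.$$

**(F4) Change of density** (Lewis 1978). Every $l$-dimensional subspace of $L^1(\mathbb R^d)$ has a basis $u_1q_*,\dots,u_lq_*$ in which $q_*$ is a probability density, the $u_i$ are orthonormal in $L^2(q_*)$, and $\sum_iu_i^2\le l$ everywhere.

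### A.2 Two Lemmas

**Lemma 1.** Suppose that $\log L=o(d)$ and $\log L/\sqrt d\to\tau\in[0,\infty]$. Let $X$ and $W$ be independent with laws in $\mathcal P(L)$, and let $Y=Y(W,X)$. The bounds below are uniform over these laws.

(a) For real $s=o(\sqrt d)$, $\;Ee^{sY}\le\exp\{(\tfrac12+o(1))s^2+2|s|\log L/\sqrt d\}$.

(b) For $t^2\le d/2$, $\;|Ee^{itY}|\le\exp\{-t^2(\tfrac12-2d^{-1}\log L-d^{-1/3})\}$.

(c) If $\tau<\infty$, every sequence of such laws has a subsequence along which $Y$ converges in law to $Z+U$. Here $Z\sim N(0,1)$, $U$ is independent of $Z$, and $|U|\le2\tau$.

*Proof.* (a) Let $s\ne0$, and choose $\omega\in(-1,1)$ with $\omega/(1-\omega^2)=s/\sqrt d$. Then $|\omega|\le|s|/\sqrt d$, and (A.1) gives $e^{sY}\le M_\omega e^{(1/2+o(1))s^2}$.

A probability density bounded by $L$ has $L^{1+|\omega|}(\gamma)$ norm at most $L^{|\omega|}$. Hölder's inequality and (F2), with exponents $1+|\omega|$ and $1+1/|\omega|$, therefore give $EM_\omega(W,X)\le L^{2|\omega|}$.

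(b) The Lebesgue densities $g$ of $X$ and $g'$ of $W$ are bounded by $K=L(2\pi e)^{-d/2}\exp(d^{2/3}/2)$. Their norms of order $1/(1-u)$ are thus at most $K^u$. For $t\ne0$, take $u=t^2/d$. Hölder's inequality and (F3) yield

$$|Ee^{itY}|=\Big|\int g'(y)\,\mathcal Fg\Big(\frac{ty}{2\pi\sqrt d}\Big)dy\Big|\le K^{2u}\Big(\frac{2\pi}{\sqrt u}\Big)^{du}(eu)^{du/2}.$$

The right side equals the stated bound.

(c) Put $\varrho=\sqrt{2\log(dL)}+\sqrt{2\log d}$, so that $\varrho^2/\sqrt d\to2\tau$. If a closed set $C$ has $P(X\in C)>1/d$, then $\gamma(C)\ge1/(dL)$. By Gaussian isoperimetry (Borell 1975), its closed $\varrho$-neighborhood satisfies

$$\gamma(C^\varrho)\ge\Phi\{\Phi^{-1}(\gamma(C))+\varrho\}\ge1-1/d.$$

Thus $P(X\in C)\le\gamma(C^\varrho)+1/d$ for every closed $C$. By Strassen (1965), $X$ can be coupled with $G\sim\gamma$ so that $P(|X-G|>\varrho)\le1/d$.

Let $\Delta=(X-G)1\{|X-G|\le\varrho\}$, and construct $(W,G',\Delta')$ independently in the same way. By independence, $G^T\Delta'/\sqrt d$ and $G'^T\Delta/\sqrt d$ have second moments at most $\varrho^2/d\to0$. Hence

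$$Y=Z_d+U_d+o_P(1),\qquad Z_d=G^TG'/\sqrt d,\qquad U_d=\Delta^T\Delta'/\sqrt d .$$

Since $|U_d|\le\varrho^2/\sqrt d$, a subsequence of $(Z_d,U_d)$ converges in law to some $(Z,U)$ with $Z\sim N(0,1)$ and $|U|\le2\tau$.

To prove independence, let $v$ be bounded and continuous with $Ev(Z)=0$. Let $\mathcal K$ be the operator on $L^2(\gamma)$ with kernel $v(x^Ty/\sqrt d)$. For independent standard normal vectors $G_1,G_2,G_1',G_2'$,

$$\|\mathcal K\|_{2\to2}^4\le\operatorname{tr}(\mathcal K\mathcal K^*)^2=E\prod_{i,j=1}^2v(G_i^TG_j'/\sqrt d)\to0,$$

because the four arguments converge jointly to independent standard normals. Now write $U_d^j=d^{-j/2}\langle\Delta^{\otimes j},\Delta'^{\otimes j}\rangle$ and condition on $G$ and $G'$. Applying the operator bound to each tensor coordinate, followed by the Cauchy–Schwarz inequality, gives

$$|Ev(Z_d)U_d^j|\le\|\mathcal K\|_{2\to2}\,(\varrho^2/\sqrt d)^j\to0.$$

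So $Ev(Z)U^j=0$ for all $j$. As $U$ is bounded, it is independent of $Z$. □

The next lemma turns a kernel into a lower bound that holds for all proportions and coefficients at once. We apply it with $m=p$ and $\tilde q_j=q_j$ to bound $V_2$. To bound $V_1$, we take $m=1$ and $\tilde q_1=q_\alpha$.

**Lemma 2.** Let $q_1,\dots,q_p$ and $\tilde q_1,\dots,\tilde q_m$ be probability densities. Put $q_0=\phi_d$, $\eta=1/\log d$, and $L=m/\eta+2$. There is a set $T\subset S$ with $\gamma(T)\ge\gamma(S)-2\eta$ that has the following property.

Let $H$ be a nonzero bounded real kernel vanishing off $S\times S$, let $r\ge2$, and set

$$\varepsilon=\Big(\frac{m+1}\eta\Big)^{1/r}\Big(\frac{p+1}\eta\Big)^{1/2}\|H\|_{2\to r}.$$

Let $W\sim\gamma$ and $w=W/|W|$. With probability at least $1-2\eta$, every mixture $q$ of the $\tilde q_j$ and every $\beta\in\mathbb R^{p+1}$ satisfy

$$\Big\{\int\frac{(f_w\phi_d-\sum_{i=0}^p\beta_iq_i)^2}{q}\,dx\Big\}^{1/2}\ge\frac{\int_TH(W,x)f_w(x)\,d\gamma(x)-\varepsilon\|f\|}{\|H\|_L+\varepsilon}. \tag{A.3}$$

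*Proof.* Apply (F4) to the span of $q_0,\dots,q_p$. Let $T$ be the subset of $S$ on which both $q_*$ and $m^{-1}\sum_j\tilde q_j$ are at most $\phi_d/\eta$. Markov's inequality gives the bound on $\gamma(T)$. Define

$$e_W(y)=\sum_iu_i(y)\int_TH(W,x)u_i(x)q_*(x)\,dx,\qquad\zeta_W=H(W,\cdot)1_T-e_W .$$

Orthonormality gives $\int\zeta_Wu_iq_*\,dx=0$ for all $i$. Hence $\int\zeta_Wq_i\,dx=0$ for $i=0,\dots,p$.

We first bound $e_W$. For fixed $y$, the function $W\mapsto e_W(y)$ is the image under $H$ of $v_y=1_T(q_*/\phi_d)\sum_iu_i(y)u_i$, and

$$\|v_y\|^2\le\eta^{-1}\sum_iu_i(y)^2\le(p+1)/\eta .$$

Therefore $E|e_W(y)|^r\le\eta\varepsilon^r/(m+1)$ for every $y$. By Jensen's inequality, the same bound holds for $E\|e_W\|_{L^2(\nu)}^r$ under any probability measure $\nu$. Outside an event of probability $\eta$, the $L^2$ norm of $e_W$ is thus at most $\varepsilon$ under each of $\phi_d,\tilde q_1,\dots,\tilde q_m$.

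We next bound $H(W,\cdot)1_T$. Add a multiple of $\gamma(\cdot\mid S)$ to $1_T\tilde q_j\,dx$ to obtain a measure $Q_j\in\mathcal P(L)$. The set

$$E_j=\Big\{W:\int H(W,x)^2\,dQ_j(x)>\|H\|_L^2\Big\}\subset S$$

has $\gamma(E_j)<\eta/m$. Otherwise $\gamma(\cdot\mid E_j)$ would belong to $\mathcal P(L)$, contradicting the definition of $\|H\|_L$.

Off all these exceptional events, $\int\zeta_W^2q\,dx\le(\|H\|_L+\varepsilon)^2$ for every mixture $q$. Also,

$$\int\zeta_W\Big(f_w\phi_d-\sum_i\beta_iq_i\Big)dx=\int\zeta_Wf_w\,d\gamma\ge\int_THf_w\,d\gamma-\varepsilon\|f\|.$$

The Cauchy–Schwarz inequality gives (A.3). □

In both applications, $H$ is close to $g(Y)$ for a function $g$ of one variable. Since $\gamma(\cdot\mid S)\in\mathcal P(L)$,

$$E\,1_S(W)\Big|\int_THf_w\,d\gamma-\int g(Y)f_w\,d\gamma\Big|\le\|f\|\,\|H-g(Y)\|_L+E\int_{T^c}|g(Y)f_w|\,d\gamma . \tag{A.4}$$

Furthermore, with $\lambda=|W|/\sqrt d=1+O_P(d^{-1/2})$,

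$$\int g(Y)f_w\,d\gamma=\int g(\lambda t)f(t)\phi(t)\,dt. \tag{A.5}$$

### A.3 Proof of Theorem 1

*Upper bound.* Fix $d$ and $\theta>0$. Take the $\binom{d+k}k$ proposals $N(\theta z,I_d)$, where $z$ has nonnegative integer coordinates with sum at most $k$. Fill the list with copies of $\phi_d$, and use equal proportions.

Let $P_w(x)=\sum_{j\le k}c_jh_j(w^Tx)$. Obtain $P_{w,\theta}$ from $P_w$ by replacing each $x_i$ with $(e^{\theta x_i}-1)/\theta$. Then $P_{w,\theta}\phi_d$ lies in the span of the proposals. The coefficients of $P_w$ are bounded in $w$, so $\sup_w\|P_{w,\theta}-P_w\|\to0$ as $\theta\to0$.

The ratio $\phi_d/q_\alpha$ is at most $p$ and tends to 1 pointwise. The functions $(f_w-P_w)^2$ have a common law under $\gamma$, so they are uniformly integrable. Letting $\theta\to0$ in (1) gives, for all $d$ and $k$,

$$V_2\le V_1\le D_k\qquad\text{whenever }p\ge\tbinom{d+k}k. \tag{A.6}$$

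*Lower bound.* We may assume $D_k>0$. Fix $J$ such that $g=\sum_{k<j\le J}c_jh_j\ne0$, and take

$$H=1_{S\times S}\sum_{k<j\le J}c_j\sqrt{j!}\,d^{-j/2}\,\Pi_j .$$

Apply Lemma 2 with $m=p$ and $r=\log d$. Since $\{(p+1)/\eta\}^{1/r}=O(1)$, (A.2) gives

$$\varepsilon^2=O\{p\log d\,(\log d/d)^{k+1}\}\to0.$$

For complex $|z|=1$, (A.1) shows that $|M_{z/\sqrt d}-e^{zY-z^2/2}|\le Cd^{-1/3}e^{2|Y|}$ on $S\times S$. The coefficient of $z^j$ in $e^{zY-z^2/2}$ is $h_j(Y)/\sqrt{j!}$. Cauchy's formula therefore gives $|H-g(Y)|\le C'd^{-1/3}e^{2|Y|}$ on $S\times S$.

Lemma 1 applies with $\tau=0$. Part (a) bounds the exponential moments of $Y$, and part (c) gives convergence to $N(0,1)$. Consequently,

$$\|H-g(Y)\|_L\to0,\qquad\|H\|_L\to\|g\| .$$

Every moment of $Y$ under $\gamma\otimes\gamma$ is bounded in $d$. By Hölder's inequality, the last term of (A.4) is $O(\gamma(T^c)^{1/4})=o(1)$. The integral (A.5) converges in probability to $\|g\|^2$.

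Now (A.3) gives $\inf_\alpha\sigma^2(\alpha;w)\ge\|g\|^2-o_P(1)$ for every sequence of lists. Letting $J\to\infty$ completes the proof. □

### A.4 Proof of the Lower Bounds in Theorem 2

Fix a smooth, nonnegative, nonzero function $\psi$ supported in $[1+\kappa,A]$, where $0<\kappa\le1$. Put

$$B(s)=\int\psi(u)\sin(us)\,du,\qquad g(t)=B\{\sqrt k(t-b)\}.$$

Then $B$ is a Schwartz function with

$$\int_0^\infty B\,ds=\int\frac{\psi(u)}u\,du,\qquad\int B^2ds=\pi\int\psi^2du.$$

We apply Lemma 2 with $m=p$ and $r=4/\kappa$. By (2) and (C3), $\log L/\sqrt d\to\tau$ and $\log L=o(\sqrt{kd})$. All estimates below are uniform in $u\in[1+\kappa,A]$.

*Step 1: the kernel.* Let $\xi=u\sqrt k$, and let $\rho\in(0,1)$ solve $\rho/(1+\rho^2)=\xi/\sqrt d$. Then $d\rho^2\sim\xi^2$. By (F1),

$$e^{i\xi Y}=a_\xi(W)a_\xi(x)M_{i\rho}(W,x),\qquad a_\xi(x)=(1+\rho^2)^{d/4}\exp\Big\{-\frac{\rho^2|x|^2}{2(1+\rho^2)}\Big\}.$$

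On $S$, we have $a_\xi=e^{-\xi^2/4+o(k)}\le1$. Set $J=\lceil(1+\kappa)k\rceil$ and

$$H=1_{S\times S}\operatorname{Im}\int\psi(u)e^{-i\xi b}a_\xi(W)a_\xi(x)\sum_{j>J}(i\rho)^j\Pi_j(W,x)\,du .$$

If the terms with $j\le J$ were included, this would equal $g(Y)$ on $S\times S$. By (A.2),

$$\|H\|_{2\to r}^2\le C(2A^2rk/d)^J=\exp\{-(1+\kappa+o(1))\,k\log(d/k)\}.$$

Using (2) and $k\log(d/k)\ge\log d$, we obtain

$$\varepsilon^2\le(\log d)^2\exp\{-(\kappa/2-o(1))\,k\log(d/k)\}=O(e^{-k}).$$

*Step 2: the omitted terms.* Let $|\omega|=\rho_0:=\sqrt{J/d}$. By (A.1),

$$|M_\omega|^2=\exp\{sY-d\operatorname{Re}(\omega^2)+o(k)\},\qquad s=2\sqrt d\operatorname{Re}\omega+o(\sqrt k).$$

Since $|s|\log L/\sqrt d=o(k)$, Lemma 1(a) gives

$$\|M_\omega\|_L^2\le\exp\{2d(\operatorname{Re}\omega)^2-d\operatorname{Re}(\omega^2)+o(k)\}=e^{J+o(k)} .$$

Cauchy's formula and Minkowski's inequality then yield $\|\Pi_j\|_L\le\rho_0^{-j}e^{J/2+o(k)}$. Put $v=\xi^2/J$. For large $d$, $v\ge1+\kappa/2$ and $\rho>\rho_0$. Hence

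$$\Big\|a_\xi(W)a_\xi(x)\sum_{j\le J}(i\rho)^j\Pi_j\Big\|_L\le(J+1)\Big(\frac\rho{\rho_0}\Big)^Je^{(J-\xi^2)/2+o(k)}=e^{-J(v-1-\log v)/2+o(k)} .$$

It follows that $\|H-g(Y)\|_L=O(e^{-ck})$ for some $c>0$.

*Step 3: the denominator of (A.3).* Let $\Psi(u)=\int B(s)^2e^{-ius}ds$. This function is continuous, vanishes outside $[-2A,2A]$, and satisfies $|\Psi|\le\Psi(0)=\pi\int\psi^2$. For any pair of laws in $\mathcal P(L)$, Fourier inversion gives

$$\sqrt k\,Eg(Y)^2=\frac1{2\pi}\int_{|t|\le2A\sqrt k}\Psi(t/\sqrt k)\,e^{-itb}\,Ee^{itY}\,dt .$$

Because $k=o(d)$, Lemma 1(b) covers the whole range of integration. It bounds the upper limit of this expression by $\Psi(0)\phi(0)$.

If $\tau<\infty$, Lemma 1(c) and dominated convergence show further that every subsequential limit has the form $\Psi(0)E\phi(b-U)$ with $|U|\le2\tau$. In either case, Step 2 gives

$$\limsup\sqrt k\,\|H\|_L^2\le\pi\,\phi((b-2\tau)_+)\int\psi^2du .$$

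*Step 4: the numerator of (A.3).* For fixed $x$ and $W\sim\gamma$, the variable $Y$ is $N(0,|x|^2/d)$. Thus $E|g(Y)|\le Ck^{-1/2}\sqrt d/|x|$. Since $\int d|x|^{-2}\,d\gamma=d/(d-2)$, the last term of (A.4) is $O(k^{-1/2}\gamma(T^c)^{1/2})=o(k^{-1/2})$.

Also, $\sqrt k(\lambda-1)\to0$ in probability. By (A.5),

$$\sqrt k\int g(Y)f_w\,d\gamma=\int_{\sqrt k(\lambda-1)b}^\infty B(s)\,\frac1\lambda\,\phi\Big(\frac{b+s/\sqrt k}\lambda\Big)ds\ \xrightarrow{P}\ \phi(b)\int\frac{\psi(u)}u\,du .$$

*Step 5: conclusion.* Substitution in (A.3) gives, for every sequence of lists,

$$\sqrt k\,\inf_\alpha\sigma^2(\alpha;w)\ge\frac{\phi(b)^2}{\pi\,\phi((b-2\tau)_+)}\cdot\frac{(\int\psi(u)u^{-1}du)^2}{\int\psi^2du}-o_P(1).$$

The second ratio tends to 1 as $\psi$ approaches $1/u$ in $L^2(1,\infty)$. The same argument with $m=1$ has $\log L/\sqrt d\to0$, so it applies to any fixed $\alpha$ with $\tau$ replaced by 0. Therefore

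$$\liminf\sqrt k\,V_2\ge\frac{\phi(b)^2}{\pi\,\phi((b-2\tau)_+)},\qquad\liminf\sqrt k\,V_1\ge\frac{\phi(b)}\pi. \tag{A.7}$$

□

### A.5 Proof of Proposition 1

Choose $\kappa>0$ such that $N\ge e^{(a+3\kappa)\sqrt d}$ for large $d$. Let $s^2=a/\sqrt d$. Draw $\mu_1,\dots,\mu_N$ independently from $N(0,s^2I_d)$, and let $q_i$ be the density of $N(\mu_i,(1-s^2)I_d)$.

Fix a unit vector $v$. Write $x=(t,y)$, where $t=v^Tx$ and $y\in v^\perp$. Call $i$ *selected* if $a\le v^T\mu_i\le a+s^2$. This event has probability $\exp\{-a\sqrt d/2-O(\log d)\}$. Put $n=\lceil e^{(a/2+\kappa)\sqrt d}\rceil$. By the Chernoff bound, at least $n$ indices are selected, except with probability at most $e^{-n}$.

Condition on all the values $v^T\mu_i$, and number the first $n$ selected indices $1,\dots,n$. The projections $\nu_i$ of their centers on $v^\perp$ are independent $N(0,s^2I_{d-1})$ vectors. Let $\chi_i$ be the density of $N(\nu_i,(1-s^2)I_{d-1})$, and let $\bar\chi_v=n^{-1}\sum_{i\le n}\chi_i$. Then $E\chi_i(y)=\phi_{d-1}(y)$.

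Put $\Lambda=e^{(a+\kappa)\sqrt d/2}$. The truncated density $\chi_i1\{\chi_i\le\Lambda\phi_{d-1}\}$ has variance at most $\Lambda\phi_{d-1}(y)^2$ at each $y$. Hence

$$E\int|\bar\chi_v-\phi_{d-1}|\,dy\le\sqrt{\Lambda/n}+2P\{\chi_1(y')>\Lambda\phi_{d-1}(y')\}, \tag{A.8}$$

where $y'=\nu_1+\sqrt{1-s^2}\,z$ for an independent standard normal vector $z$. The variable

$$\log\frac{\chi_1(y')}{\phi_{d-1}(y')}=-\frac{d-1}2\log(1-s^2)+\frac{|y'|^2-|z|^2}2$$

has mean $a\sqrt d/2+O(1)$ and variance $(d-1)s^2=O(\sqrt d)$. By Chebyshev's inequality, the right side of (A.8) tends to zero.

Changing one $\nu_i$ changes the $L^1$ distance by at most $2/n$. By the bounded differences inequality (McDiarmid 1989), the distance exceeds its mean by $n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$.

A $d^{-2}$-net of the unit sphere can be chosen with $e^{O(d\log d)}$ points. By a union bound, some realization of the centers works for every $v$ in the net. The equal mixture $q^{(v)}$ of the corresponding $n$ proposals satisfies

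$$q^{(v)}(t,y)\ge\ell_d(t)\,\bar\chi_v(y),\qquad\max_v\int|\bar\chi_v-\phi_{d-1}|\,dy\to0 . \tag{A.9}$$

Here $\ell_d(t)$ is the minimum of the $N(c,1-s^2)$ densities at $t$ over $c\in[a,a+s^2]$. It converges to $\phi(t-a)$ locally uniformly.

By (A.9), $\int\min\{q^{(v)}(x),\phi_d(x-av)\}\,dx\to1$ uniformly over the net. The proposition follows by replacing $w$ with its nearest net point. □

### A.6 Proof of the Upper Bounds in Theorem 2

We need a polynomial approximation whose error is concentrated near the threshold.

**Lemma 3.** Under (C1), $D_k\sim\phi(b)/(\pi\sqrt k)$ as $k\to\infty$. For each fixed $\kappa\in(0,1)$, there are polynomials $P_k$ of degree at most $k-1$ such that $R_k=f-P_k$ satisfies

$$\|R_k\|^2\le D_{\lfloor(1-\kappa)k\rfloor},\qquad\|(t-b)R_k\|^2=O(k^{-3/2}).$$

*Proof.* The classical asymptotic formula for Hermite polynomials (Szegő 1975, sec. 8.22) gives

$$\sqrt{\phi(b)}\,h_j(b)=\pi^{-1/2}j^{-1/4}\big\{\cos\big(b\sqrt{j+1/2}-j\pi/2\big)+o(1)\big\}.$$

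Two consecutive squared cosines sum to $1+o(1)$. Since $c_j=\phi(b)h_{j-1}(b)/\sqrt j$, summation gives the formula for $D_k$. We also have $c_j=O(j^{-3/4})$.

Let $m_j=0$ for $j\le(1-\kappa)k$ and $m_j=1$ for $j\ge k$, with linear interpolation between. Set $R_k=\sum_jm_jc_jh_j$. The claims about the degree and about $\|R_k\|$ are immediate.

By the three-term recurrence, the $j$th Hermite coefficient of $(t-b)R_k$ is

$$\sqrt{j+1}\,m_{j+1}c_{j+1}+\sqrt j\,m_{j-1}c_{j-1}-b\,m_jc_j .$$

Replacing $m_{j\pm1}$ by $m_j$ changes $O(k)$ of these numbers, each by $O(k^{-5/4})$. The result is $m_j$ times the $j$th coefficient of $(t-b)_+$, which is $c_{j-1}/\sqrt j=O(j^{-5/4})$ by integration by parts. Both the changes and the resulting numbers have sums of squares $O(k^{-3/2})$. □

Lemma 3, (A.6), and (A.7) prove that $V_1\sim\phi(b)/(\pi\sqrt k)$ and give the first inequality in (3). If $\min(\tau,b)=0$, the last inequality follows from $V_2\le V_1$.

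Otherwise, fix $0<a<\min(\tau,b)$ and $\kappa\in(0,1)$. Take $\lfloor p/2\rfloor$ proposals from Section A.5. Add the proposals of Section A.3 for degree $k-1$, which number

$$\binom{d+k-1}{k-1}\le\frac{pk}{d+k}\le\frac p2,$$

and fill any remaining places with $\phi_d$. Given $w$, let $v$ be its nearest net point and use the mixture

$$q=\kappa\phi_d+(1-\kappa)q^{(v)}.$$

Then $\phi_d/q\le1/\kappa$ everywhere.

For small enough $\theta$, the span of the list contains $\tilde P_v\phi_d$ with $\|\tilde P_v-P_k(v^Tx)\|^2\le1/d$, for every $v$. In addition,

$$\|f_w-f_v\|^2\le\gamma\{|v^Tx-b|\le1/d\}+\gamma\{|(w-v)^Tx|>1/d\}=O(1/d).$$

Both errors are $o(k^{-1/2})$. By the triangle inequality, it remains to bound $\int R_k(t)^2(\phi_d/q)\,d\gamma$. We split the domain into three parts.

1. The region $|t-b|>k^{-1/4}$ contributes $O(1/k)$, by Lemma 3.
2. The set where $\bar\chi_v(y)<(1-\kappa)\phi_{d-1}(y)$ has Gaussian measure $o(1)$, by (A.9). Since $t$ and $y$ are independent under $\gamma$, it contributes $o(k^{-1/2})$.
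3. Elsewhere, (A.9) gives $\phi_d/q\le(1+o(1))(1-\kappa)^{-2}\phi(b)/\phi(b-a)$.

These bounds are uniform in $w$. Together with Lemma 3, they give

$$\limsup\sqrt k\,V_2\le(1-\kappa)^{-5/2}\frac{\phi(b)^2}{\pi\,\phi(b-a)} .$$

Letting $\kappa\downarrow0$ and $a\uparrow\min(\tau,b)$ proves (3). □

### A.7 Proof of Corollary 1

Inequality (A.3) allows an arbitrary coefficient on $q_0=\phi_d$, so every lower bound applies to $F=(f_w-\mu)\phi_d$. Every list used in the upper bounds contains $\phi_d$. For such a list, subtracting $\mu\phi_d$ from $F$ leaves (1) unchanged. □
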